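\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\title{A short proof of the error estimate for the diagonal\\
Pad\'e approximants to the logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for the matrix logarithm rely on the $[k/k]$-Pad\'e approximant of
$\log(1+z)$, which is produced by the $k$-point Gauss--Legendre rule. For
$z\neq0$ outside $(-\infty,-1]$, its error is known to be asymptotic to
$2\pi\rho^{2k+1}$ as $k\to+\infty$, where
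$\rho=(\sqrt{1+z}-1)/(\sqrt{1+z}+1)$. We give a short proof that uses no
asymptotic formula for Legendre or hypergeometric functions. In the limit
$z\to0$ the estimate is Wallis' product, and one inequality on the branch cut
carries it to all the other points. An integration by parts makes the rate
explicit. This yields an error bound for matrices whose field of values avoids
$(-\infty,0]$, valid once $k$ exceeds an explicit threshold.
\end{abstract}

\noindent\textbf{Keywords:} Pad\'e approximant; Gauss--Legendre rule; Schwarz
formula; matrix logarithm.

\noindent\textbf{AMS classification:} 41A21; 65D32; 65F60.

\section{Introduction}

The principal logarithm of a matrix $A$ with no eigenvalues on $(-\infty,0]$ is
commonly computed by inverse scaling and squaring: one takes $s$ square roots,
applies a Pad\'e approximant of degree $k$, and multiplies by $2^s$; see, e.g.,
\cite[Chapter~11]{Higham} and \cite{AlMohyHigham,KenneyLaub}. Choosing $s$ and
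$k$ in advance calls for a sharp description of the scalar error.

On $\Omega=\mathbb{C}\setminus(-\infty,-1]$ we have
\begin{equation}\label{eq:log}
\log(1+z)=\int_{-1}^{1}\frac{z}{z(1+x)+2}\dd x .
\end{equation}
The Gauss--Legendre rule with $k\ge1$ nodes $x_j$ and weights $\omega_j$ turns
this integral into $zR_{k-1,k}(-z)$, with error $E_k(z)$, where
\[
R_{k-1,k}(-z)=\sum_{j=1}^{k}\frac{\omega_j}{z(1+x_j)+2},
\qquad
E_k(z)=\log(1+z)-zR_{k-1,k}(-z).
\]
The main result of Aceto and Durastante \cite[Proposition~3.2]{AD} states that,
for $z\in\Omega\setminus\{0\}$ and with the principal square root,
\begin{equation}\label{eq:goal}
|E_k(z)|\sim2\pi|\rho|^{2k+1},\quad k\to+\infty,
\qquad
\rho=\rho(z)=\frac{\sqrt{1+z}-1}{\sqrt{1+z}+1}.
\end{equation}
In the variable $w=1+2/z$, this is the formula for the Gauss--Legendre
remainder function due to Barrett \cite{Barrett} and to Donaldson and Elliott
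\cite{DE}; see \cite[Section~3.1.2]{KT} for an account.

The derivations of \eqref{eq:goal} known to us have two stages:
\begin{enumerate}
\item the error is identified with a quotient of special functions, whose
denominator is a Legendre polynomial and whose numerator is a Legendre function
of the second kind or, in \cite{AD}, a Gauss hypergeometric function;
\item the behavior of both functions for large $k$ is determined, and their
common factors are cancelled.
\end{enumerate}
The difficulty lies in the second stage. In \cite{AD} it is handled by quoting
a large-parameter expansion of ${}_2F_1$ and the Laplace--Heine formula
\cite[Theorem~8.21.1]{Szego}. An elementary treatment of the denominator
exists, but it goes through an explicit expansion of the polynomial
\cite[Theorem~2.1]{WW}.

The purpose of this note is to dispense with both stages by working with the
reciprocal of the error. We start from the following observation: on the two
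sides of the cut the logarithm has imaginary part $\pm\pi$ while the
approximant is real, so that
\[
\left|\frac{2\pi}{E_k}\pm\mathrm{i}\right|=1
\]
there. Together with the leading Taylor coefficient of $E_k$ at the origin,
this is enough to force \eqref{eq:goal} throughout $\Omega\setminus\{0\}$.

Section~\ref{sec2} lists the textbook facts that are needed. The proof
of \eqref{eq:goal} occupies Sections~\ref{sec31} and~\ref{sec32}, and
Section~\ref{sec33} adds an explicit rate. Section~\ref{sec4} passes to
matrices, and Section~\ref{sec5} draws the conclusions.

\section{Legendre nodes and the Schwarz formula}\label{sec2}

The nodes $x_j\in(-1,1)$ are the zeros of the monic Legendre polynomial $p_k$.
The weights are positive, and the rule is exact for polynomials of degree at
most $2k-1$ \cite[Section~3.4]{Szego}. The Legendre polynomial in its usual
normalization has squared norm $2/(2k+1)$ and leading coefficient
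$2^{-k}\binom{2k}{k}$. Therefore
\begin{equation}\label{eq:wallis}
\int_{-1}^{1}p_k(x)^2\dd x
=\frac{2\cdot4^k}{2k+1}\binom{2k}{k}^{-2}
=\frac{2}{4^k}\prod_{j=1}^{k}\frac{4j^2}{4j^2-1}
\le\frac{\pi}{4^k},
\end{equation}
because the partial products of Wallis increase to $\pi/2$.

We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\dd\theta$.
Let $g$ be holomorphic for $|\rho|<1$ and continuous for $|\rho|\le1$, with
$g(0)$ real. The Schwarz formula \cite[Chapter~4, Section~6]{Ahlfors} reads
\begin{equation}\label{eq:schwarz}
g(\rho)=\bigl\langle K_\rho(\theta)\,\re g(e^{\mathrm{i}\theta})\bigr\rangle,
\qquad
K_\rho(\theta)=\frac{e^{\mathrm{i}\theta}+\rho}{e^{\mathrm{i}\theta}-\rho},
\qquad|\rho|<1.
\end{equation}
Note that $K_0=1$, $\langle K_\rho\rangle=1$ and
$|K_\rho|\le M_\rho:=(1+|\rho|)/(1-|\rho|)$.

\section{The Gauss--Legendre remainder}\label{sec3}

Set $N=2k+1$ and $v=\sqrt{1+z}$. As $z$ ranges over $\Omega$, the variable $v$
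ranges over the right half plane and $\rho$ over the open unit disk, with
\[
v=\frac{1+\rho}{1-\rho},\qquad z=\frac{4\rho}{(1-\rho)^2}.
\]
We want to show that the quotient
\[
g_k(\rho)=\frac{2\pi\rho^{N}}{E_k(z)}
\]
tends to $1$.

\subsection{No zeros away from the origin}\label{sec31}

For $z\in\Omega$ and $x\in[-1,1]$, the number
\[
\frac{z(1+x)+2}{v}=(1+x)v+\frac{1-x}{v}
\]
has positive real part, and so does its reciprocal. Hence the functions
\[
q_k(z)=\prod_{j=1}^{k}\bigl(z(1+x_j)+2\bigr),
\qquad
h_k(z)=\int_{-1}^{1}\frac{p_k(x)^2}{z(1+x)+2}\dd x
\]
are holomorphic and have no zeros in $\Omega$; for the second one,
$\re(v\,h_k(z))>0$.

For $z\ne0$, the integrand in \eqref{eq:log} is $1/(x-\xi)$, with
$\xi=-1-2/z\notin[-1,1]$. The rule is exact on the polynomial
$(p_k(\xi)^2-p_k(x)^2)/(x-\xi)$, whose degree is $2k-1$, and $p_k$ vanishes at
the nodes. This gives
\[
p_k(\xi)^2E_k(z)=\int_{-1}^{1}\frac{p_k(x)^2}{x-\xi}\dd x=z\,h_k(z).
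\]
Since $q_k(z)=(-z)^kp_k(\xi)$, we obtain
\begin{equation}\label{eq:markov}
E_k(z)=\frac{z^{N}h_k(z)}{q_k(z)^2},
\qquad\text{that is,}\qquad
g_k(\rho)=2\pi\left(\frac{(1-\rho)^2}{4}\right)^{N}\frac{q_k(z)^2}{h_k(z)}.
\end{equation}
In particular $E_k(z)=\mathcal{O}(z^{2k+1})$, so $zR_{k-1,k}(-z)$ is the
$[k/k]$-Pad\'e approximant of $\log(1+z)$. Using $q_k(0)=2^k$,
$h_k(0)=\frac12\int_{-1}^1p_k^2\dd x$ and \eqref{eq:wallis}, we arrive at the
following statement.

\begin{proposition}\label{pro:origin}
For every $k\ge1$, the error $E_k$ has no zeros in $\Omega\setminus\{0\}$, and
$g_k$ extends holomorphically to the disk $|\rho|<1$, with
\[
g_k(0)=\frac{\pi\,4^{-k}}{\int_{-1}^{1}p_k(x)^2\dd x}\ge1 .
\]
\end{proposition}

\subsection{Error analysis}\label{sec32}

We now look at $g_k$ on the unit circle. Let $\rho\to e^{\mathrm{i}\theta}$
from inside, with $0<|\theta|<\pi$, and let $\sigma=\pm1$ be the sign of
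$\theta$. Then $v\to\mathrm{i}\cot(\theta/2)$. Thus $z$ has a real limit, and
$\log(1+z)=2\log v$ has a limit with imaginary part $\sigma\pi$. As
$zR_{k-1,k}(-z)$ is a real rational function, $E_k$ tends either to infinity or
to a number $u+\mathrm{i}\sigma\pi$ with $u$ real. If instead $\rho\to\pm1$,
then $z$ tends to $\infty$ or to $-1$. The approximant stays bounded because
$|x_j|<1$, and so $E_k\to\infty$. In every case $g_k$ has a finite limit, hence
it extends continuously to the closed disk.

Where $E_k$ has a finite limit, we find
\[
\bigl|g_k(e^{\mathrm{i}\theta})+\mathrm{i}\sigma e^{\mathrm{i}N\theta}\bigr|
=\left|\frac{2\pi}{u+\mathrm{i}\sigma\pi}+\mathrm{i}\sigma\right|
=\left|\frac{u-\mathrm{i}\sigma\pi}{u+\mathrm{i}\sigma\pi}\right|=1 .
\]
A number of modulus $1$ has real part at most $1$, and therefore
\begin{equation}\label{eq:positive}
m_k(\theta):=1+\sin(N|\theta|)-\re g_k(e^{\mathrm{i}\theta})\ge0 .
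\end{equation}
This also holds at the remaining points of the circle, where $g_k=0$.

Substituting the definition of $m_k$ in \eqref{eq:schwarz} yields
\[
g_k(\rho)-1=J_k(\rho)-\langle K_\rho\,m_k\rangle,
\qquad
J_k(\rho):=\bigl\langle K_\rho(\theta)\sin(N|\theta|)\bigr\rangle .
\]
At $\rho=0$, this identity and $g_k(0)\ge1$ give
$\langle m_k\rangle\le J_k(0)$. Since $m_k\ge0$, it follows that
\begin{equation}\label{eq:key}
|g_k(\rho)-1|\le|J_k(\rho)|+M_\rho\,J_k(0),\qquad|\rho|<1 .
\end{equation}
For fixed $\rho$, the right-hand side tends to zero by the Riemann--Lebesgue
lemma. We have thus proved \eqref{eq:goal}, even without the absolute values.

\begin{proposition}\label{pro:main}
For every $z\in\mathbb{C}\setminus(-\infty,-1]$ with $z\neq0$,
\[
\log(1+z)-zR_{k-1,k}(-z)\sim
2\pi\left(\frac{\sqrt{1+z}-1}{\sqrt{1+z}+1}\right)^{2k+1},
\qquad k\to+\infty .
\]
At $z=0$ both sides vanish for all $k$.
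\end{proposition}

\begin{remark}
The first identity in \eqref{eq:markov} is the classical remainder formula for
Pad\'e approximants of Markov functions; see, e.g., \cite[Section~1.6]{VA}.
Bounding a function inside the disk through the mean of a nonnegative boundary
function is the device behind the inequalities of Harnack and Carath\'eodory.
The plan of deducing asymptotics in a whole domain from a leading coefficient
goes back to Szeg\H{o} \cite[Chapter~XII]{Szego}, who uses it for the
orthogonal polynomials themselves. What we have not found in the literature is
its application to $1/E_k$ through \eqref{eq:positive}, which makes any
asymptotic study of those polynomials unnecessary.
\end{remark}

\subsection{An explicit rate}\label{sec33}

The Riemann--Lebesgue lemma can be replaced by a direct estimate. Since $N$ is
odd, $J_k(0)=2/(\pi N)$. Moreover,
\[
\int_{-\pi}^{\pi}|K_\rho'(\theta)|\dd\theta
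=\int_{-\pi}^{\pi}\frac{2|\rho|}{|e^{\mathrm{i}\theta}-\rho|^2}\dd\theta
=\frac{4\pi|\rho|}{1-|\rho|^2}\le\pi M_\rho .
\]
Integrating by parts on $[-\pi,0]$ and on $[0,\pi]$ produces four boundary
terms, each of modulus at most $M_\rho/N$, so that
\[
|J_k(\rho)|\le\frac{4M_\rho+\pi M_\rho}{2\pi N}.
\]
The right-hand side of \eqref{eq:key} is then at most
$(4/\pi+1/2)M_\rho/N<2M_\rho/N$, which proves the next result.

\begin{proposition}\label{pro:rate}
For every $k\ge1$ and $z\in\Omega\setminus\{0\}$, with $\rho=\rho(z)$,
\begin{equation}\label{eq:rate}
\left|\frac{2\pi\rho^{2k+1}}{E_k(z)}-1\right|
\le\frac{2}{2k+1}\,\frac{1+|\rho|}{1-|\rho|}.
\end{equation}
In particular, $g_k(\rho(z))\to1$ uniformly on compact subsets of $\Omega$.
\end{proposition}

The order in $k$ cannot be improved. Indeed, \eqref{eq:wallis} gives
\[
g_k(0)=\prod_{j>k}\frac{4j^2}{4j^2-1}
\ge1+\sum_{j>k}\frac1{4j^2-1}=1+\frac{1}{2(2k+1)} .
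\]

\begin{example}
For $z=3$ we have $\rho=1/3$, and the approximants to $\log4$ are rational
numbers. The first three compare with \eqref{eq:rate} as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$k$ & $3R_{k-1,k}(-3)$ & $E_k(3)$ & $2\pi\rho^{2k+1}$ & $g_k(\rho)-1$
& Bound \eqref{eq:rate}\\
\midrule
1 & $6/5$     & 0.186294 & 0.232711 & 0.249 & 1.333\\
2 & $15/11$   & 0.022658 & 0.025857 & 0.141 & 0.800\\
3 & $339/245$ & 0.002621 & 0.002873 & 0.096 & 0.571\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\begin{remark}
Non-asymptotic information is also available by other means. An upper bound for
real $z>-1$ is given in \cite[Proposition~1]{FSP}, and upper bounds for
rational interpolants of Markov functions in \cite{BBL}. Expansions of the
individual Legendre functions with computable remainders are obtained in
\cite{NOD}.
\end{remark}

\section{From the scalar estimate to the matrix logarithm}\label{sec4}

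Let $A\in\mathbb{C}^{n\times n}$, and let
$\mathcal{K}\subset\mathbb{C}\setminus(-\infty,0]$ be a compact set containing
its spectrum. Suppose that, in the $2$-norm,
\begin{equation}\label{eq:spectral}
\|f(A)\|\le\mathcal{C}\max_{x\in\mathcal{K}}|f(x)|
\quad\text{for all $f$ holomorphic on }\mathbb{C}\setminus(-\infty,0].
\end{equation}
Two choices of $\mathcal{K}$ are considered in \cite{AD}, each admissible when
it avoids $(-\infty,0]$. For the field of values, \eqref{eq:spectral} holds
with $\mathcal{C}=1+\sqrt2$ by the theorem of Crouzeix and Palencia \cite{CP};
the recent preprint \cite{LS} lowers this constant to $2$. For an
$\epsilon$-pseudospectrum bounded by finitely many Jordan curves of total
length $L$, Cauchy's formula gives $\mathcal{C}=L/(2\pi\epsilon)$.

Whenever the right-hand side of \eqref{eq:rate} is at most $\delta<1$, we have
$|E_k(z)|\le2\pi|\rho|^{2k+1}/(1-\delta)$. Applying \eqref{eq:spectral} to
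$f(x)=2^sE_k(x^{1/2^s}-1)$ then bounds the error of inverse scaling and
squaring in exact arithmetic.

\begin{corollary}
Assume \eqref{eq:spectral}. For integers $s\ge0$ and $k\ge1$, set
$B=A^{1/2^s}-I$ and
\[
r=\max_{x\in\mathcal{K}}
\left|\frac{x^{1/2^{s+1}}-1}{x^{1/2^{s+1}}+1}\right|<1,
\qquad
\delta=\frac{2}{2k+1}\,\frac{1+r}{1-r}.
\]
If $\delta<1$, then
\[
\bigl\|\log(A)-2^sB\,R_{k-1,k}(-B)\bigr\|
\le2^s\,\mathcal{C}\,\frac{2\pi r^{2k+1}}{1-\delta}.
\]
\end{corollary}

\begin{remark}
Up to the scaling factor $2^s$, this is the criterion of
\cite[Section~4.1]{AD}, with the factor $1/(1-\delta)$ turning the asymptotic
estimate into an inequality at fixed $k$. The equivalence
$\|E_k(B)\|\sim2\pi|\rho(\|B\|)|^{2k+1}$, stated for $\|B\|<1$ in
\cite[Corollary~4.1]{AD}, does not hold in general. For $B=-I/2$,
Proposition~\ref{pro:main} gives the base $|\rho(-1/2)|=3-2\sqrt2$, which
exceeds $\rho(1/2)=5-2\sqrt6$.
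\end{remark}

\section{Conclusions}\label{sec5}

The estimate $E_k(z)\sim2\pi\rho^{2k+1}$ on $\Omega\setminus\{0\}$ follows from
two properties of the holomorphic function $2\pi\rho^{2k+1}/E_k$. Its value at
the origin is at least $1$, by Wallis' product. Its real part on the unit
circle is at most $1$ plus a rapidly oscillating term, because the approximant
is real on the cut. No information on the Legendre polynomials is needed beyond
the exactness of the rule and their norm, and the same argument supplies the
explicit rate \eqref{eq:rate}.

\begin{thebibliography}{99}

\bibitem{Higham} Higham NJ. Functions of matrices: theory and computation.
Philadelphia: SIAM; 2008.

\bibitem{AlMohyHigham} Al-Mohy AH, Higham NJ. Improved inverse scaling and
squaring algorithms for the matrix logarithm. SIAM J Sci Comput.
2012;34(4):C153--C169.

\bibitem{KenneyLaub} Kenney C, Laub AJ. Pad\'e error estimates for the
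logarithm of a matrix. Internat J Control. 1989;50(3):707--730.

\bibitem{AD} Aceto L, Durastante F. Theoretical error estimates for computing
the matrix logarithm by Pad\'e-type approximants. arXiv:2211.06206; 2022.

\bibitem{Barrett} Barrett W. Convergence properties of Gaussian quadrature
formulae. Comput J. 1960/61;3:272--277.

\bibitem{DE} Donaldson JD, Elliott D. A unified approach to quadrature rules
with asymptotic estimates of their remainders. SIAM J Numer Anal.
1972;9:573--602.

\bibitem{KT} af Klinteberg L, Tornberg AK. Estimation of quadrature errors in
layer potential evaluation using quadrature by expansion. arXiv:1603.08366;
2016.

\bibitem{Szego} Szeg\H{o} G. Orthogonal polynomials. 4th ed. Providence:
American Mathematical Society; 1975.

\bibitem{WW} Wang XS, Wong R. Asymptotics of orthogonal polynomials via
recurrence relations. arXiv:1101.4371; 2011.

\bibitem{Ahlfors} Ahlfors LV. Complex analysis. 3rd ed. New York: McGraw-Hill;
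1979.

\bibitem{VA} Van Assche W. Pad\'e and Hermite--Pad\'e approximation and
orthogonality. arXiv:math/0609094; 2006.

\bibitem{FSP} Fawzi H, Saunderson J, Parrilo PA. Semidefinite approximations of
the matrix logarithm. arXiv:1705.00812; 2017.

\bibitem{BBL} Beckermann B, Bisch J, Luce R. On the rational approximation of
Markov functions, with applications to the computation of Markov functions of
Toeplitz matrices. arXiv:2106.05098; 2021.

\bibitem{NOD} Nemes G, Olde Daalhuis AB. Large-parameter asymptotic expansions
for the Legendre and allied functions. arXiv:1905.07204; 2019.

\bibitem{CP} Crouzeix M, Palencia C. The numerical range is a
$(1+\sqrt2)$-spectral set. SIAM J Matrix Anal Appl. 2017;38(2):649--655.

\bibitem{LS} Lorist E, Schwenninger F. A solution to Crouzeix's conjecture.
arXiv:2608.03841; 2026.

\end{thebibliography}

\end{document}
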